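# Tree-width and the Sherali–Adams operator: a short proof by variable elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Ozbay proved that level $k\ge1$ of the Sherali–Adams hierarchy, applied to a 0/1 packing problem, implies all valid inequalities of tree-width at most $k-1$. The bound becomes $k$ when the matrix is 0/1 and the right-hand side is integral. We give a short, self-contained proof of both statements that constructs no convex combination or probability distribution. The constraints are moved into the objective, and the variables are then removed one at a time using $xh\le\max\{h,0\}$ for $x\in\{0,1\}$. We also show that the second bound cannot be raised to $k+1$ for any $k\geq1$; for $k\ge2$ this holds even for vertex packing.

## 1 Introduction

Let $A$ be a nonnegative $m\times n$ matrix and let $b\in\mathbb R^m_+$. They define the *0/1 packing set* $P_A^b=\{x\in\{0,1\}^n: Ax\le b\}$. For a set $R$ of rows, $A(R)$ and $b(R)$ are the parts of $A$ and $b$ indexed by $R$. For $\alpha\in\mathbb R^n$, the graph $G_A[\alpha]$ has vertex set $\mathrm{suppt}(\alpha)=\{j:\alpha_j\ne0\}$, and two vertices are adjacent when some row of $A$ is positive in both columns.

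**Definition 1.1** ([BO04]) *Let $\alpha^Tx\le\beta$ be valid for $P_A^b$. Its tree-width is the least tree-width of $G_{A(R)}[\alpha]$, as $R$ ranges over the sets of rows for which the inequality is valid for $P_{A(R)}^{b(R)}$.*

The purpose of this note is to give a simpler proof of the main theorem of Bienstock and Ozbay.

**Theorem 1.2** ([BO04]) *Let $k\ge1$, and let $\hat x$ satisfy the level-$k$ Sherali–Adams constraints for a 0/1 packing set $P_A^b$. Let $\alpha^Tx\le\beta$ be valid for $P_A^b$. Then $\alpha^T\hat x\le\beta$ in each of the following cases:*

*(1) the inequality has tree-width at most $k-1$;*

*(2) $A$ is 0/1, $b$ is integral, and the inequality has tree-width at most $\min\{k,n-1\}$.*

The proof is Section 2, and it needs only the definitions below. Section 3 treats vertex packing, and shows that the one-unit improvement of case (2) suggested at the end of [BO04] fails in general.

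### 1.1 Preliminaries

#### 1.1.1 Tree-width

A *tree-decomposition* [RS86] of a graph is a tree whose nodes carry sets of vertices, called *bags*, such that

(i) the bags containing any given vertex form a nonempty subtree, and

(ii) the two ends of any edge share a bag.

The tree-width is the least $t$ for which bags of size at most $t+1$ suffice. Intersecting the bags with the vertex set of a subgraph shows that passing to a subgraph does not increase the tree-width.

#### 1.1.2 The Sherali–Adams procedure

We use the formulation of [SA90] as it is presented in [BO04], and write $j$ for $\{j\}$. At level $k$ there is a variable $w[Y,N]$ for all disjoint $Y,N\subseteq\{1,\dots,n\}$ with $|Y\cup N|\le k+1$. The constraints are

$$w[\emptyset,\emptyset]=1,\tag{1}$$

$$0\le w[Y,N]\le w[Y',N']\qquad\text{for } Y'\subseteq Y,\ N'\subseteq N,\tag{2}$$

and, whenever $|Y\cup N|\le k$,

$$w[Y,N\cup j]=w[Y,N]-w[Y\cup j,N]\qquad\text{for } j\notin Y\cup N,\tag{3}$$

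$$\sum_{j\notin N}a_{ij}\,w[Y\cup j,N]\le b_i\,w[Y,N]\qquad\text{for every row } i.\tag{4}$$

A vector $\hat x$ *satisfies the level-$k$ constraints* if some solution $\hat w$ of (1)–(4) has $\hat w[j,\emptyset]=\hat x_j$ for all $j$.

The variable $w[Y,N]$ stands for the product $x^{Y,N}=\prod_{j\in Y}x_j\prod_{j\in N}(1-x_j)$. We write $x^Y$ for the monomial $x^{Y,\emptyset}$. These monomials form a basis of the real functions on $\{0,1\}^n$, so we identify each such function with its multilinear polynomial. All maxima of functions, and inequalities between them, refer to $\{0,1\}^n$.

#### 1.1.3 Strategy for the proof of Theorem 1.2

Bienstock and Ozbay glue convex combinations of feasible points along a tree-decomposition. Gluing also underlies the related exactness theorems in [WJ04], [KK15] and [BM18]. The shortest version we know is the sampling argument of Chlamtáč, Krauthgamer and Raghavendra [CKR10, Lemmas 3.1 and 3.3]. Obtaining Theorem 1.2 in that way takes four steps:

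1. Turn $\hat w$ into mutually consistent distributions on the bags.
2. Show that these are supported on feasible assignments.
3. Sample down a rooted tree, checking that the conditional distributions exist and that every bag receives the right marginal.
4. Use the Helly property of subtrees to place each row in a bag, so that the sample is feasible.

We argue on the dual side, and modify the inequality instead of decomposing the point. The first two steps reduce to two facts about a linear functional $L$ (Lemma 2.1). The third, where the difficulty lay, is replaced by the single line (6). The induction therefore carries one numerical inequality, $L(f)\le\max f$, instead of a distribution with prescribed marginals. The fourth step is not needed, since a penalty term takes care of the rows.

The tools are classical. Linearizing polynomials is the original viewpoint of [SA90]. Penalties and the elimination step go back to Hammer and Rudeanu [HR68], whose "basic algorithm" was analyzed for bounded tree-width by Crama, Hansen and Jaumard [CHJ90]. The closest precedent is due to Grimm, Netzer and Schweighofer [GNS07]. They used a penalty and block elimination in place of gluing measures, to reprove Lasserre's theorem on sparse sums of squares. Our Lemma 2.2 is a Boolean, one-variable-at-a-time counterpart of their Lemma 3.

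What we add is the observation that a suitably truncated $L$ vanishes on every penalty monomial, whatever its degree. The basic algorithm then proves both cases of Theorem 1.2 at once, at exactly the stated levels.

## 2 Proof of Theorem 1.2

Let $\hat w$ be a solution of (1)–(4) that lifts $\hat x$. Put $d=k$ in case (1) and $d=k+1$ in case (2), so that the given inequality has tree-width less than $d$. Define a linear functional $L$ on the functions on $\{0,1\}^n$ by

$$L(x^Y)=\begin{cases}\hat w[Y,\emptyset]&\text{if }|Y|\le d,\\ 0&\text{otherwise.}\end{cases}$$

Thus $L(1)=1$ and $L(x_j)=\hat x_j$. Write $a_i(Y)=\sum_{j\in Y}a_{ij}$.

**Lemma 2.1**

*(a) $L(\phi)\ge0$ for every nonnegative function $\phi$ of at most $d$ variables.*

*(b) $L(x^C)=0$ whenever $a_i(C)>b_i$ for some row $i$.*

*Proof.* (a) The products $x^{Y,N}$ obey the recurrence (3), so induction on $|N|$ gives

$$L(x^{Y,N})=\hat w[Y,N]\ge0\qquad\text{for }|Y\cup N|\le d.\tag{5}$$

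The function $\phi$ is a nonnegative combination of such products, one for each assignment of its variables.

(b) We may assume $|C|\le d$. If $|C|\le k$, let $Y=C$. Otherwise we are in case (2); let $Y$ be $C$ with one element removed, so that $a_i(Y)\ge a_i(C)-1\ge b_i$. Either way, (4) applies to $(Y,\emptyset)$ and reads

$$(a_i(Y)-b_i)\,\hat w[Y,\emptyset]+\sum_{j\notin Y}a_{ij}\,\hat w[Y\cup j,\emptyset]\le0,$$

with nonnegative coefficients. By (2), the left side is at least $(a_i(C)-b_i)\,\hat w[C,\emptyset]$. Hence $\hat w[C,\emptyset]=0$. ■

The *graph* of a function $f$ has as vertices the variables occurring in $f$, two being adjacent when they occur in a common monomial.

**Lemma 2.2** *If the graph of $f$ has tree-width less than $d$, then $L(f)\le\max f$.*

*Proof.* We use induction on the number of variables in $f$; the claim is clear for constants. Take a tree-decomposition with bags of size at most $d$ and with as few nodes as possible. Let $B$ be a leaf bag, or the only bag. Some $v\in B$ lies in no other bag, since otherwise $B$ would be contained in the adjacent bag and could be deleted.

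Write $f=g+x_vh$, where $g$ and $h$ do not involve $x_v$, and let $h^+=\max\{h,0\}$. The variables of $h$ are neighbors of $v$, so they lie in $B$. This has two consequences. First, $h^+-x_vh$ is a nonnegative function of at most $d$ variables. Second, any new edge in the graph of $g+h^+$ lies inside $B$, so that graph has tree-width less than $d$. By Lemma 2.1(a) and induction,

$$L(f)\ \le\ L(g+h^+)\ \le\ \max\,(g+h^+)\ =\ \max f,\tag{6}$$

where the equality holds because $g+h^+$ is the maximum of $f$ over $x_v$. ■

*Proof of Theorem 1.2.* Choose $R$ attaining the minimum in Definition 1.1. Call $C\subseteq\mathrm{suppt}(\alpha)$ a *cover* if some row $i\in R$ is positive throughout $C$ and has $a_i(C)>b_i$. Let $M=\sum_j|\alpha_j|$ and

$$f(x)=\alpha^Tx-M\sum_{C\text{ a cover}}x^C.$$

Covers are cliques of $G_{A(R)}[\alpha]$. So the graph of $f$ is a subgraph of $G_{A(R)}[\alpha]$, and has tree-width less than $d$.

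If $x^C=1$ for some cover $C$, then $f(x)\le0\le\beta$, the last inequality because $0\in P_A^b$. Otherwise, setting the coordinates of $x$ outside $\mathrm{suppt}(\alpha)$ to zero gives a point of $P_{A(R)}^{b(R)}$, so $f(x)=\alpha^Tx\le\beta$. Lemmas 2.1(b) and 2.2 now give

$$\alpha^T\hat x=L(f)\le\max f\le\beta.\qquad■$$

## 3 Applications

Let $STAB(G)$ be the stable set polytope of a graph $G$. Its edge formulation has a row $x_u+x_v\le1$ for each edge $uv$.

**Corollary 3.1** ([BO04]) *Let $k\ge1$, and let $\hat x$ satisfy the level-$k$ constraints for the edge formulation of $G$. If a subgraph $H$ has tree-width at most $k$, then the restriction of $\hat x$ to $V(H)$ lies in $STAB(H)$.*

*Proof.* Taking $R=E(H)$ shows that case (2) of Theorem 1.2 applies to every inequality valid for $STAB(H)$. ■

The same functional $L$ also handles certain larger bags.

**Proposition 3.2** *Corollary 3.1 remains true if, in place of the bound on its tree-width, $H$ has a tree-decomposition in which every bag has at most $k+2$ vertices and every bag with exactly $k+2$ vertices contains an edge.*

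*Proof.* Take $d=k+1$. The proof of Lemma 2.2 uses the size of a bag only to know that $L$ is nonnegative on nonnegative functions of its variables, and this property passes to subsets. It therefore suffices to check it for a bag $B$ of size $k+2$ that contains an edge $uv$.

Let $Y,N$ partition $B\setminus\{u,v\}$. Lemma 2.1(b) gives $L(x^{Y,N}x_ux_v)=0$. So by (5), on the indicator functions of the four assignments of $B$ that extend $(Y,N)$, the values of $L$ are

$$0,\qquad \hat w[Y\cup u,N],\qquad \hat w[Y\cup v,N],\qquad \hat w[Y,N]-\hat w[Y\cup u,N]-\hat w[Y\cup v,N].$$

These are nonnegative by (2) and (4). ■

For example, a cycle $v_0v_1\cdots v_\ell$ has the bags $\{v_0,v_i,v_{i+1}\}$ for $1\le i<\ell$. This recovers the fact that level 1 implies the odd-hole inequalities [LS91], although cycles have tree-width 2.

After noting this gap for odd holes, Bienstock and Ozbay suggested that case (2) might be improvable by one unit in general. It is not. Our example arises from a clique by subdividing edges and cloning vertices, operations whose effect on Lovász–Schrijver ranks was studied by Lipták and Tunçel [LT03].

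**Proposition 3.3** *For every $k\ge1$ there is a packing set, with $A$ 0/1 and $b$ integral, that has a valid inequality of tree-width $k+1$ not implied by the level-$k$ constraints. For $k\ge2$ one can use the edge formulation of a graph.*

*Proof.* Let $r=k+2$, and suppose first that $k\ge2$. Start with pairwise nonadjacent vertices $u_1,\dots,u_r$. For each $i<j$ add a triangle $\Delta_{ij}=\{p_{ij},q_{ij},q'_{ij}\}$ and the edges $u_ip_{ij}$, $q_{ij}u_j$ and $q'_{ij}u_j$.

A stable set containing $u_i$ and $u_j$ misses $\Delta_{ij}$. So a stable set containing exactly $s$ of the $u_i$ has size at most $s+\binom r2-\binom s2$, and

$$\sum_v x_v\le\binom r2+1\tag{7}$$

is valid. For a tree-decomposition, take the bag $\{u_1,\dots,u_r\}$ and attach to it, for each $i<j$, the bag $\{u_i,u_j,p_{ij}\}$ followed by $\Delta_{ij}\cup u_j$. Hence (7) has tree-width at most $k+1$.

Partition the vertices into the $r$ blocks $V_i=u_i\cup\bigcup_{j>i}\Delta_{ij}$. Let $Z_0$ be the set of all $p_{ij}$. Obtain $Z_i$ from $Z_0$ by adding $u_i$ and replacing $p_{ij}$ by $q_{ij}$ for all $j>i$. Obtain $Z_i'$ likewise, using $q'_{ij}$. The sets $Z_i$ and $Z_i'$ are stable, have size $\binom r2+1$, and agree with $Z_0$ outside $V_i$. Identifying sets with their incidence vectors, define

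$$\Lambda(\phi)=\frac1{2r-1}\Big(\sum_{i=1}^r\big(\phi(Z_i)+\phi(Z'_i)\big)-\phi(Z_0)\Big),\qquad w[Y,N]=\Lambda(x^{Y,N}).$$

Then $\sum_vw[v,\emptyset]=\binom r2+\frac{2r}{2r-1}$, which violates (7).

Constraints (1) and (3) are immediate, and (2) follows from (3) once $w\ge0$. It remains to show that $\Lambda(\phi)\ge0$ for the two kinds of functions below. Both take only the values 0 and 1 on stable sets. So we may assume $\phi(Z_0)=1$, and need only find some $Z_l$ or $Z'_l$, with $l\ge1$, at which $\phi=1$.

- Let $\phi=x^{Y,N}$ with $|Y\cup N|\le k+1$. Some block $V_l$ misses $Y\cup N$, and then $\phi(Z_l)=1$.
- Let $\phi=x^{Y,N}(1-x_v-x_{v'})$ with $|Y\cup N|\le k$ and $vv'$ an edge. Neither end lies in $Z_0$, so one end, say $v$, is some $q_{ij}$ or $q'_{ij}$. Some block $V_l$ misses $Y\cup N\cup v'$. One of $Z_l,Z_l'$ omits $v$, and $\phi=1$ there.

For $k=1$, delete the vertices $q'_{ij}$ and put $Z_i'=Z_i$. Replace the row of each edge $q_{ij}u_j$ by $x_{u_i}+x_{q_{ij}}+x_{u_j}\le2$. The sets $Z_i$ remain feasible, and (7) is valid as before. The bags $\{u_1,u_2,u_3\}$, $\{u_i,u_j,q_{ij}\}$ and $\{u_i,q_{ij},p_{ij}\}$ show that (7) has tree-width at most 2.

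The proof that $w\ge0$ is unchanged. The remaining edge rows are tight at $Z_0$, so (4) holds for them. Finally, let $\phi=x^{Y,N}(2-x_{u_i}-x_{q_{ij}}-x_{u_j})$ with $|Y\cup N|\le1$. This function is nonnegative on feasible points, and $\phi(Z_0)$ is 0 or 2. In the latter case, choose $l\ne i$ such that $V_l$ misses $Y\cup N$. Then $\phi(Z_l)+\phi(Z'_l)\ge2$, so again $\Lambda(\phi)\ge0$.

In both constructions, Theorem 1.2 now shows that the tree-width of (7) is exactly $k+1$. ■
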